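# A Short Proof of the Alon–Megiddo Theorem on Parallel Linear Programming in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon and Megiddo showed that a probabilistic CRCW PRAM with a linear number of processors solves linear programs of fixed dimension almost surely in constant time. We prove their theorem with a simpler algorithm, which neither compresses nor replicates constraints. For $d$ variables and $n$ constraints it uses $2nd/\log^2 d$ processors with unit-cost arithmetic, and it is always correct. For fixed $d$ and sufficiently large $n$, it stops within $O(d^2\log^2 d)$ time except with probability at most $\exp(-\frac13 n^{1/(13d)})$.

## 1. Introduction

Consider a linear program with $n$ inequality constraints in $d$ variables, where $d$ is fixed and $n$ grows. Megiddo [9] solved such programs in $O(n)$ sequential time. Clarkson [4], using a reweighting idea of Welzl [11], gave a randomized algorithm that repeatedly solves a sample of the constraints and raises the weights of those that the solution violates. Alon and Megiddo [1, Theorem 3.9] turned this scheme into a CRCW PRAM algorithm with $2nd/\log^2 d$ processors. For fixed $d$ and large $n$, its running time is $O(d^2\log^2 d)$ except with probability $\exp(-\Omega(n^{1/(16d)}))$. We give a short proof of this theorem, with 13 in place of 16.

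The difficulty is to sample by weight in constant time, since there is no time to add up the weights. In [1] a weight is represented by copies of a constraint. The violated copies are compressed into a table by several rounds of random writes, a second procedure collects those left over, and the table is then replicated back into the sample space. Each stage needs its own probability estimate.

We remove all of these stages by giving weights to *blocks* of constraints. A block of $m$ constraints comes with $m$ processors, one for each cell of a sample of size $m$. So every block can try to write its name into every cell independently, with probability equal to its weight. The cells are then independent, and one elementary estimate completes the analysis. The total weight is never computed; we just prove that it almost surely stays below $1/2$. The price is a sample of $m^2$ constraints instead of $m$, which is harmless when $m$ is a small power of $n$.

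The rest of the argument follows earlier work. The reweighting scheme is Clarkson's. The polynomial weight factor, the brute-force solution of the sample, the union bound over possible solutions, and the use of a norm and a large parameter to define the output all appear in [1]. Assadi, Karpov and Zhang [2] gave a short analysis of reweighting by a polynomial factor in streaming and distributed models, where weights can be summed. Ghouse and Goodrich [6] gave an in-place version of the method of [1] for convex hull problems, in which processors volunteer for a sample by writing into a small work space. Hinnenthal, Scheideler and Struijs [8] adapted Clarkson's scheme to gossip networks, with $O(d\log n)$ rounds. Groups of constraints are treated as single constraints, for a different purpose, by Chan [3]. Our estimate for one cell is the familiar one for a slotted ALOHA channel [10]. The contribution here is the sampling by blocks.

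Section 2 gives the facts we need about linear programs, with no assumption of feasibility, boundedness or general position. Section 3 contains the algorithm and its analysis. We quote only two results, Helly's theorem and Csanky's parallel matrix inversion.

## 2. Preliminaries

### 2.1 The form of the output

Let $N=\{1,\dots,n\}$. The problem is

$$(LP)\qquad \text{minimize } c\cdot x\quad\text{subject to}\quad a_i\cdot x\ge b_i\quad(i\in N),$$

where $x\in\mathbb R^d$. We add a constraint numbered $0$, namely $c\cdot x\ge -t$, where $t$ is large. Thus $a_0=c$ and $b_0=-t$. For $S\subseteq N$, let $P_S$ be the polyhedron defined by the constraints in $S\cup\{0\}$.

Write $x\prec y$ if $(c\cdot x,\|x\|^2)$ is lexicographically smaller than $(c\cdot y,\|y\|^2)$. If $P_S\ne\emptyset$, then $c\cdot x$ attains its minimum on $P_S$, and there is a unique minimizer of least norm. We call it $x(S)$. It satisfies $x(S)\prec y$ for every other $y\in P_S$.

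For all sufficiently large $t$, the following hold.

- If $LP$ is infeasible, then $P_N=\emptyset$.
- If $LP$ has an optimum, then $x(N)$ is its optimal solution of least norm, which does not depend on $t$.
- If $LP$ is unbounded, then $x(N)$ is feasible and $c\cdot x(N)=-t$.

The algorithm will either report that $P_N=\emptyset$, or return vectors $u,v$ with $x(N)=u+tv$ for all large $t$. If $v=0$, then $u$ is optimal. Otherwise we have a feasible ray on which the objective tends to $-\infty$.

### 2.2 Candidates

Let $I\subseteq N\cup\{0\}$ be such that the vectors $a_i$ $(i\in I)$ are linearly independent, and let $A_I$ be the matrix with these rows. The point of $\{x:A_Ix=b_I\}$ nearest the origin is

$$x_I=A_I^{T}(A_IA_I^{T})^{-1}b_I, \tag{1}$$

with $x_\emptyset=0$. We call these points *candidates*. Since $|I|\le d$, there are at most $(n+2)^d$ of them.

**Proposition 2.1.** *If $P_S\neq\emptyset$, then $x(S)=x_I$ for some $I\subseteq S\cup\{0\}$.*

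*Proof.* Take the constraints of $S\cup\{0\}$ that are tight at $x(S)$, and let $F$ be the affine subspace on which they all hold with equality. Then $P_S$ contains a neighborhood of $x(S)$ in $F$. So the linear function $c\cdot y$ has a local minimum on $F$ at $x(S)$, and is therefore constant on $F$. It follows that $\|y\|^2$ has a local minimum on $F$ at $x(S)$, which by convexity is global. A maximal linearly independent set $I$ of tight constraints defines $F$, and hence $x(S)=x_I$. ∎

The algorithm needs no numerical value of $t$. By (1), each candidate has the form $u_I+tv_I$, and it is stored as the pair $(u_I,v_I)$. Testing a candidate against a constraint, or comparing two candidates under $\prec$, means finding signs of polynomials in $t$ of degree at most two. Only finitely many such polynomials arise from a given input. For all large $t$, each has the sign of its leading coefficient, and this is the sign the algorithm uses. The computation is thus the same for all large $t$, and we fix one such $t$ for the analysis.

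### 2.3 The basic property

Helly's theorem [7] states that if finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have none. It gives the following form of Clarkson's observation.

**Proposition 2.2.** *There is a set $Z\subseteq N$ with $|Z|\le d+1$ such that, whenever a point $x(S)$ violates a constraint of $N$, it violates a constraint of $Z$.*

*Proof.* Let $C=\{y: c\cdot y\ge -t,\ y\prec x(N)\}$, omitting the second condition if $P_N=\emptyset$. This set is convex, because $c\cdot y$ is linear and $\|y\|^2$ is convex. No point of $C$ satisfies all the constraints of $N$. By Helly's theorem, there is a set $Z$ of at most $d+1$ constraints such that every point of $C$ violates one of them.

Suppose $x(S)$ violates a constraint of $N$. If $P_N\ne\emptyset$, then $x(N)$ is a point of $P_S$ other than $x(S)$, so $x(S)\prec x(N)$. In either case $x(S)\in C$. ∎

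## 3. The algorithm

We use a CRCW PRAM in which an arbitrary writer succeeds when several write to one cell. In one step a processor can perform an arithmetic operation or a comparison, or draw a uniform random integer from $\{1,\dots,n\}$. We read $\log d$ as $\max\{1,\log_2 d\}$. Since $d/\log^2 d\ge 1/2$, the $2nd/\log^2 d$ processors include $\lceil d/\log^2 d\rceil\geq 1$ for each constraint.

The parameters are

$$r=\lceil n^{1/(13d)}\rceil,\qquad m=r^3,\qquad T=13d(d+1).$$

All estimates assume that $n$ is sufficiently large in terms of $d$. For smaller $n$, the available processors carry out the same steps more slowly. The constants in the time bounds are absolute.

### 3.1 The shared memory

Split $N$ into $q=\lceil n/m\rceil$ *blocks* of at most $m$ consecutive constraints, numbered $1,\dots,q$. Besides the input and scratch space, the memory holds two arrays.

(i) The *weights* $p_1,\dots,p_q$ of the blocks, each initially $1/n$.

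(ii) The *Base* $B[1],\dots,B[m]$. Each cell is blank or holds the number of a block.

The value of $r$ is found in $O(d)$ time by letting processor $j$ test whether $(j-1)^{13d}<n\le j^{13d}$. The assignment of processors to the tuples used below is also computed once, in $O(d)$ time.

### 3.2 The base problem

We use Csanky's theorem [5]: the determinant of a real matrix of order at most $d$, and its inverse if there is one, can be computed in $O(\log^2 d)$ time with $O(d^4)$ processors.

**Proposition 3.1.** *Let $S$ be given as a list of length $s$, with repetitions and blanks allowed. With $(s+2)^{2d}d^{O(1)}$ processors, one can find $x(S)$, or find that $P_S=\emptyset$, deterministically in $O(\log^2 d)$ time.*

*Proof.* Append constraint $0$ and a blank to the list. For every $d$-tuple of entries in parallel, use Csanky's theorem to test whether the Gram determinant of its nonblank entries is nonzero, and if so to evaluate (1). This produces all $x_I$ with $I\subseteq S\cup\{0\}$.

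Test every candidate against every listed constraint, and cross out those that violate one. Then compare all pairs of remaining candidates, and cross out $y$ whenever $x\prec y$. Each of these two stages needs only inner products and a concurrent write. By Proposition 2.1, if $P_S\ne\emptyset$ then the survivors are exactly the copies of $x(S)$, and they write it to the output. If $P_S=\emptyset$, nothing survives. ∎

### 3.3 The iteration

The algorithm repeats the following three steps at most $T$ times.

1. **Sample.** Erase the Base. For every block $j$ and every cell $k$, independently with probability $\min\{p_j,1\}$, write $j$ into $B[k]$. Let $S$ be the union of the blocks now named in the Base.
2. **Solve.** If $P_S=\emptyset$, report that $LP$ is infeasible and stop. Otherwise compute $x(S)$.
3. **Reweight.** Call a block *violated* if $x(S)$ violates one of its constraints. If no block is violated, return $x(S)$ and stop. Otherwise multiply the weight of every violated block by $r$.

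If it has not stopped after $T$ iterations, the algorithm applies Proposition 3.1 to $S=N$, simulating it slowly on the available processors.

**Proposition 3.2.** *The algorithm always terminates with a correct answer, and each iteration takes $O(\log^2 d)$ time.*

*Proof.* We have $P_N\subseteq P_S$. So $P_S=\emptyset$ implies $P_N=\emptyset$, and $x(S)\in P_N$ implies $x(S)=x(N)$. Together with Proposition 3.1, this proves the first claim.

Step 1 takes constant time, because there are only $qm\le 2n$ pairs $(j,k)$. Each coin is tossed by comparing a random element of $\{1,\dots,n\}$ with the integer $np_j$.

In Step 2, the Base describes $S$ as a list of length $m^2=r^6$. Proposition 3.1 then needs $(r^6+2)^{2d}d^{O(1)}$ processors. For fixed $d$ this is $O(n^{12/13})$, and so at most $n$.

In Step 3, the $\lceil d/\log^2 d\rceil$ processors of constraint $i$ compute $a_i\cdot u$ and $a_i\cdot v$, where $x(S)=u+tv$, in $O(\log^2 d)$ time. Concurrent writes then mark the violated blocks and record whether there are any. ∎

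### 3.4 Probabilistic analysis

Call an iteration *bad* if it reaches Step 3 and the violated blocks, before being reweighted, have total weight at least $1/r^2$.

**Proposition 3.3.** *Given any past history, an iteration that starts with $\sum_j p_j\le 1/2$ is bad with probability at most $(n+2)^d e^{-r/2}$.*

*Proof.* Fix a candidate $x$, and let $V$ be the set of blocks containing a constraint that $x$ violates. Suppose that $\sum_{j\in V}p_j\ge 1/r^2$. For any one cell of the Base, the probability that exactly one block writes to it, and that this block is in $V$, is

$$\sum_{j\in V}p_j\prod_{i\ne j}(1-p_i)\ \ge\ \sum_{j\in V}p_j\Bigl(1-\sum_i p_i\Bigr)\ \ge\ \frac1{2r^2}.$$

If this happens in some cell, then $x$ violates a constraint of $S$, however write conflicts in the other cells are resolved. In that case $x$ cannot be $x(S)$. Different cells use independent coins, so

$$\operatorname{prob}\{x(S)=x\}\ \le\ \Bigl(1-\frac1{2r^2}\Bigr)^{r^3}\ \le\ e^{-r/2}.$$

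By Proposition 2.1, the iteration is bad only if $x(S)$ is such a candidate $x$. There are at most $(n+2)^d$ of them. ∎

**Proposition 3.4.** *With probability at least $1-e^{-r/3}$, the algorithm stops within $T$ iterations.*

*Proof.* The total weight starts at $q/n\le 1/m+1/n\le 1/r$. An iteration that is not bad adds less than $r\cdot r^{-2}=1/r$ to it. Hence, as long as no iteration has been bad,

$$\sum_j p_j\ \le\ \frac{T+1}{r}\ \le\ \frac12. \tag{2}$$

Proposition 3.3 therefore applies up to and including the first bad iteration. So the probability that a bad iteration occurs is at most $T(n+2)^de^{-r/2}$, which is at most $e^{-r/3}$ for large $n$.

Suppose that no iteration is bad, and yet the algorithm completes $T$ iterations without stopping. By Proposition 2.2, each of them reweights one of the at most $d+1$ blocks that meet $Z$. One of these blocks is thus reweighted at least $T/(d+1)=13d$ times. Its weight is then at least $r^{13d}/n\ge1$, contradicting (2). ∎

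Since $T=O(d^2)$ and $r\ge n^{1/(13d)}$, Propositions 3.2 and 3.4 give the theorem of Alon and Megiddo.

**Theorem 3.5.** *Linear programs with $d$ variables and $n$ constraints can be solved on a probabilistic CRCW PRAM with $2nd/\log^2 d$ processors and unit-cost arithmetic, by an algorithm that always terminates with a correct answer. There is an absolute constant $K$ such that, for every fixed $d$, all sufficiently large $n$ and every input, the probability that the running time exceeds $Kd^2\log^2 d$ is at most*

$$\exp\bigl(-\tfrac13\,n^{1/(13d)}\bigr).$$

### Remark

Theorem 3.5 contains Theorem 3.9 of [1] in full. After that theorem, Alon and Megiddo sketch two variants of their algorithm, one with a failure exponent independent of $d$ and one with less total work. We do not treat those variants here.
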